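\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Second-Order Convergence for\\ Stochastic Gradient Descent with MCMC Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often run with gradients estimated by Markov chain Monte Carlo (MCMC). The main theorem of Li, Chen, Chen and Wen states that, with probability $1-\delta$, this method returns an $(\eps,\eps^{1/4})$ approximate second-order stationary point or an $\eps^{1/2}$-variance point after $O(\delta^{-4}\eps^{-11/2}\log^2(1/(\delta\eps)))$ steps. We give a short, self-contained proof. Escape from a saddle is measured by a first absolute moment, which obeys a scalar recursion by Jensen's inequality. Markov's inequality then turns the first-order bound into the second-order one. No exponential concentration inequality and no uniform bound on the stochastic gradient is used. The original parameter choice includes a prescribed level of bias, and we show that this prescription cannot be omitted. For a second parameter choice, the same proof needs no condition on the bias and gives $O(\delta^{-2}\eps^{-5/2}\log^2(1/(\delta\eps)))$ steps.
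\end{abstract}

\section{Introduction}

Variational Monte Carlo, entropy-regularized reinforcement learning and variational inference all lead to the problem
\begin{equation}\label{eq:loss}
\min_{\theta\in\R^d}\ \Lc(\theta)=\E_{x\sim\pi_\theta}[f_\theta(x)],
\end{equation}
in which the parameter enters both the integrand and the distribution. When $\pi_\theta$ is known only up to normalization, each gradient is estimated from a run of a Markov chain. The resulting method, MCMC-SGD, works with dependent samples and biased gradients.

Li, Chen, Chen and Wen \cite{li} study this method for sub-exponential $f_\theta$, and their analysis culminates in the second-order guarantee \cite[Theorem 3]{li}. Its proof takes nine lemmas and imports Bernstein and Hoeffding inequalities and a variance estimate for Markov chains \cite{jiang,fan,paulin}. Saddle points are treated by the correlated negative curvature (CNC) method of Daneshmand et al.\ \cite{dan}, which is also used in \cite{zhang}. There one splits the parameter space into three regions, unrolls the iteration near a saddle, squares the result, and estimates the cross terms using a uniform bound on the stochastic gradient. Vlaski and Sayed \cite{vs} give a different mean-square analysis, which Mu and Klabjan \cite{mu} extend to biased gradients. It requires a continuous noise covariance that is nondegenerate on the whole unstable subspace, and neither property is assumed in \cite{li}. Recent work on heavy-tailed variational Monte Carlo \cite{gn} concerns first-order stationarity with independent samples.

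This paper makes three contributions.
\begin{enumerate}
\item \textbf{Sampling error from moments.} A second and a fourth moment estimate, each a few lines long, replace all the concentration theory. They give the bias, the variance and the lower bound on the noise.
\item \textbf{Escape by a scalar recursion.} We follow $\E|z_k|$, where $z_k$ is the unstable coordinate. By convexity, centered noise can only increase this quantity, so there are no cross terms to estimate (Lemma \ref{lem:escape}). One application of Markov's inequality replaces the three regions.
\item \textbf{The second-order theorem and a sharper form.} Theorem \ref{thm:main}(I) is \cite[Theorem 3]{li}, with the same stepsizes, sample size, bias level and complexity. In \cite{li} that bias level is said to be reachable by a logarithmic burn-in. This is not so in general, and the theorem is false if the bias level is not imposed (Appendix \ref{app:bias}). Theorem \ref{thm:main}(II) imposes nothing on the bias and uses fewer steps and fewer samples in total.
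\end{enumerate}

Several ingredients are borrowed. The stepsize schedule comes from \cite{dan} and the quadratic model from \cite{ge}. The displacement bound \eqref{eq:local} is the ``improve or localize'' principle \cite{jin}, which also appears in \cite{dan,li}. First-moment conditions on the noise are classical in asymptotic results on avoiding traps \cite{pem,bd}, and Pemantle \cite{pem} tracks the distance to a stable manifold. Our escape lemma is a finite-time relative of that idea which needs no manifold.

Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} bounds the sampling error and proves first-order convergence. Section \ref{sec:saddle} proves the main theorem. The appendix settles two points in the formulation of \cite{li}.

\section{SGD with MCMC estimators}\label{sec:alg}

\begin{assumption}\label{a1}
We have $\E_{\pi_\theta}[\nabla_\theta f_\theta]=0$, and $\pi_\theta\propto e^{\phi_\theta}$ for a known function $\phi_\theta$.
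\end{assumption}

As in \cite{li}, derivatives may be taken under the integral sign. For fixed $\theta$ put
\[
F=f_\theta-\E_{\pi_\theta}f_\theta,\qquad Y=\nabla_\theta\phi_\theta-\E_{\pi_\theta}\nabla_\theta\phi_\theta,\qquad \sigma^2=\sigma^2(\theta)=\E_{\pi_\theta}F^2 .
\]
Then $g=g(\theta):=\nabla\Lc(\theta)=\E_{\pi_\theta}[FY]$. To estimate it, run a Markov chain with kernel $P_\theta$ and invariant law $\pi_\theta$, discard $n_0$ states, and keep the next $n$ states $X_1,\dots,X_n$. Write $\bar u=\frac1n\sum_i u(X_i)$. The estimator is the sample covariance\footnote{The formula in \cite{li} has an extra factor $2$, with which it would estimate $2g$. The convergence proofs there treat it as an estimator of $g$, so we omit the factor. It can be absorbed in the stepsizes.}
\begin{equation}\label{eq:est}
\hat g=\frac1n\sum_{i=1}^n\bigl(f_\theta(X_i)-\bar f_\theta\bigr)\nabla_\theta\phi_\theta(X_i)
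=g+\bar h-\bar F\,\bar Y,\qquad h:=FY-g .
\end{equation}
MCMC-SGD is the iteration
\[
\theta_{k+1}=\theta_k-\alpha_k\hat g_k ,
\]
where $\hat g_k$ is \eqref{eq:est} at $\theta_k$. We write $g_k=g(\theta_k)$ and $H=\nabla^2\Lc$, and $\Fc_k$ denotes the history before the chain at $\theta_k$ is drawn.

\section{Convergence analysis of MCMC-SGD}\label{sec:conv}

\subsection{Assumptions}

The assumptions are those of \cite{li} and hold uniformly in $\theta$. Here $|\cdot|$ is the Euclidean or operator norm, and $\|f\|_{\psi_1}=\inf\{t>0:\E_{\pi_\theta}e^{|f|/t}\le2\}$.

\begin{assumption}\label{a2}
$\|f_\theta\|_{\psi_1}\le M$ and $\E_{\pi_\theta}|\nabla_\theta f_\theta|^2\le L_2^2$.
\end{assumption}

\begin{assumption}\label{a3}
$|\nabla_\theta\phi_\theta|\le B$ and $\E_{\pi_\theta}|\nabla^2_\theta\phi_\theta|^2\le L_1^2$.
\end{assumption}

\begin{assumption}\label{a4}
On centered functions in $L^2(\pi_\theta)$, the operator $P_\theta$ has norm at most $r:=1-\gamma<1$. The initial law $\nu$ of each chain, given the history, satisfies $\|d\nu/d\pi_\theta-1\|_{L^2(\pi_\theta)}\le\chi$.
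\end{assumption}

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the constants in the assumptions. They do not depend on $\theta,d,n,n_0,\eps$ or $\delta$.

\subsection{Analysis of the MCMC error}

Fix $\theta$. We write $\E$ for expectation under the actual law of the chain, and $\E_\pi$ and $\|\cdot\|_p$ for expectation and $L^p$ norm under its stationary law.

Let $U$ be a function of $(X_t)_{t\le i}$ and $W$ a function of $(X_t)_{t\ge j}$, where $i\le j$. Suppose both take values in the same Euclidean space and one is centered under $\E_\pi$. Put $u(X_i)=\E_\pi[U|X_i]$ and $w(X_j)=\E_\pi[W|X_j]$. The Markov property gives $\E_\pi\langle U,W\rangle=\E_\pi\langle u,P_\theta^{j-i}w\rangle$, and hence
\begin{equation}\label{eq:cov}
|\E_\pi\langle U,W\rangle|\le r^{j-i}\|U\|_2\|W\|_2 .
\end{equation}
Densities evolve under the adjoint of $P_\theta$. So the actual law of $(X_t)_{t\ge1}$ has a density $\omega(X_1)$ relative to the stationary law, with $\|\omega-1\|_2\le\chi_0:=r^{n_0}\chi$. Applying \eqref{eq:cov} to $\omega-1$ gives
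\begin{equation}\label{eq:change}
|\E W-\E_\pi W|\le\chi_0r^{j-1}\|W\|_2,\qquad \E|W|\le(1+\chi_0)\|W\|_2 .
\end{equation}

\begin{theorem}\label{thm:error}
Under Assumptions \ref{a1}--\ref{a4}, for all $n\ge1$ and $n_0\ge0$,
\[
|\E\hat g-g|\le C/n,\qquad \E|\hat g-g|^2\le C/n .
\]
\end{theorem}

\begin{proof}
Let $s=\|f_\theta\|_{\psi_1}\le M$. Then $|Y|\le2B$ and $\|F\|_6+\|h\|_6\le Cs$. Lemma \ref{lem:mom}(1) below, applied to $h$, $F$ and $Y$, gives
\begin{equation}\label{eq:norms}
\|\bar h\|_4+\|\bar F\bar Y\|_4\le Cs/\sqrt n,\qquad
\|\bar F\bar Y\|_2\le\|\bar F\|_4\|\bar Y\|_4\le Cs/n .
\end{equation}
By \eqref{eq:est} and \eqref{eq:change}, $\E|\hat g-g|^2\le(1+\chi_0)\|\hat g-g\|_4^2\le C/n$. Applying \eqref{eq:change} to each $h(X_j)$ and to $\bar F\bar Y$, we get
\[
|\E\hat g-g|\le\frac{\chi_0\|h\|_2}{\gamma n}+(1+\chi_0)\|\bar F\bar Y\|_2\le\frac Cn .\qedhere
\]
\end{proof}

The next lemma uses two classical devices: the fourth moment count for mixing sequences \cite[\S20]{bil} and the martingale decomposition of \cite{gl}.

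\begin{lemma}\label{lem:mom}
Let $u\in L^6(\pi_\theta)$ be centered, with scalar or vector values. Then
\begin{enumerate}
\item[(1)] $\|\bar u\|_4\le4\|u\|_6/\sqrt{\gamma n}$;
\item[(2)] $\|\bar u\|_2\ge\frac14\sqrt{\gamma/n}\,\|u\|_2$, provided $n\ge16/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Expand $|\sum_iu(X_i)|^4$ and consider a term whose sorted indices are $i\le j\le k\le l$. Split off either $u(X_i)$ or $u(X_l)$ and apply \eqref{eq:cov}. By H\"older's inequality, the expectation of the term is at most $r^{\max\{j-i,\,l-k\}}\|u\|_6^4$. Therefore
\[
\|n\bar u\|_4^4\le24n^2\sum_{a,a'\ge0}r^{(a+a')/2}\|u\|_6^4\le96n^2\gamma^{-2}\|u\|_6^4 .
\]

(2) Let $w=\sum_{k\ge0}P_\theta^ku$. Then $u=w-P_\theta w$, so $\|w\|_2\ge\|u\|_2/2$ and
\[
n\bar u=\sum_{i=1}^n\bigl(w(X_{i+1})-P_\theta w(X_i)\bigr)+w(X_1)-w(X_{n+1}).
\]
The summands are martingale differences with second moment $\|w\|_2^2-\|P_\theta w\|_2^2\ge\gamma\|w\|_2^2$. Thus $\|n\bar u\|_2\ge(\sqrt{\gamma n}-2)\|w\|_2\ge\frac14\sqrt{\gamma n}\,\|u\|_2$.
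\end{proof}

From now on, $b$ and $V$ denote any numbers such that $V\asymp1/n$ and, for all $k$,
\begin{equation}\label{eq:bV}
\bigl|\E[\hat g_k|\Fc_k]-g_k\bigr|\le b,\qquad \E\bigl[|\hat g_k-g_k|^2\,\big|\,\Fc_k\bigr]\le V .
\end{equation}
By Theorem \ref{thm:error} such numbers exist, and one may always take $b=O(1/n)$.

\subsection{First order convergence}

Differentiating $g=\E_{\pi_\theta}[F\,\nabla_\theta\phi_\theta]$ gives
\[
H=\E_{\pi_\theta}\bigl[\nabla_\theta\phi_\theta\nabla_\theta f_\theta^\T+F\,\nabla_\theta^2\phi_\theta+F\,YY^\T\bigr].
\]
Since $\sigma\le2M$, we have $|H|\le BL_2+2M(L_1+4B^2)$. Fix any constant $L$ with $|H|\le L$ everywhere. Also $|\Lc|\le M$, so $\Delta:=\Lc(\theta_0)-\inf\Lc\le2M$. The following is the usual descent estimate for biased gradients; compare \cite{ghl,as} and \cite[Theorem 2]{li}.

\begin{theorem}\label{thm:first}
Under Assumptions \ref{a1}--\ref{a4}, if $0<\alpha_k\le1/L$ for all $k$, then
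\begin{equation}\label{eq:first}
\sum_{k<K}\alpha_k\E|g_k|^2\le2\Delta+LV\sum_{k<K}\alpha_k^2+b^2\sum_{k<K}\alpha_k .
\end{equation}
In particular, if $\alpha_k=\min\{1/L,c\sqrt{n/(k+1)}\}$ and $K\ge n\ge2$, then $\min_{k<K}\E|g_k|^2\le O(\log K/\sqrt{nK})+b^2$.
\end{theorem}

\begin{proof}
With $\xi_k=\hat g_k-g_k$, smoothness gives
\[
\Lc(\theta_{k+1})-\Lc(\theta_k)\le-\bigl(\alpha_k-\tfrac12L\alpha_k^2\bigr)|g_k|^2-(\alpha_k-L\alpha_k^2)\langle g_k,\xi_k\rangle+\tfrac12L\alpha_k^2|\xi_k|^2 .
\]
Since $|\E[\langle g_k,\xi_k\rangle|\Fc_k]|\le\frac12(|g_k|^2+b^2)$, the right side has expectation at most $\frac12(-\alpha_k\E|g_k|^2+\alpha_kb^2+L\alpha_k^2V)$. Summing proves \eqref{eq:first}. For the particular stepsizes, $\sum\alpha_k\ge\min\{1/L,c\}\sqrt{nK}$ and $\sum\alpha_k^2=O(n\log K)$.
\end{proof}

\section{Escaping from saddle points}\label{sec:saddle}

\begin{assumption}\label{a5}
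There are constants $\rho,\eta,\kappa>0$ such that:
\begin{enumerate}
\item[(1)] $H$ is $\rho$-Lipschitz;
\item[(2)] for each $\theta$, a unit eigenvector $v$ for $\lambda_{\min}(H(\theta))$ satisfies $\E_{\pi_\theta}(F\,v^\T Y)^2\ge\eta\sigma^2$;
\item[(3)] for each $\theta$, $\|f_\theta\|_{\psi_1}\le\kappa\sigma$.
\end{enumerate}
\end{assumption}

Condition (2) is stated in the form used in the proof of \cite[Lemma 7]{li}. It is printed there with $f_\theta$ in place of $F$, and Appendix \ref{app:unc} covers that reading as well. The uniform bound $l_g$ on the sampled gradients, which \cite{li} adds at this point, is not needed.

\subsection{The correlated negative curvature condition in first moment}

We need to know that $v^\T\hat g$ stays away, on average, from every fixed number. This follows from the fourth moment method \cite{ber}.

\begin{lemma}\label{lem:cnc}
Let Assumptions \ref{a1}--\ref{a5} hold. If $n\ge C$, $\chi_0\le1/n$ and $|g|^2\le\eta\sigma^2/2$, then
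\[
\E|v^\T\hat g-a|\ge c\sigma/\sqrt n\qquad\text{for all }a\in\R .
\]
\end{lemma}

\begin{proof}
Let $Z=v^\T\bar h$. We have $\|v^\T h\|_2^2\ge\eta\sigma^2-|g|^2\ge\eta\sigma^2/2$, so $\|Z\|_2\ge c\sigma/\sqrt n$ by Lemma \ref{lem:mom}(2). By \eqref{eq:norms} with $s\le\kappa\sigma$, we have $\|Z\|_4\le C\sigma/\sqrt n$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2\ge c\sigma/\sqrt n .
\end{equation}
As $\E_\pi Z=0$, we have $|a|\le\|Z-a\|_1$, and so $\|Z-a\|_1\ge\frac12\|Z\|_1$. Apply \eqref{eq:change} to $|Z-a|-|a|$, whose absolute value is at most $|Z|$. This yields $\E|Z-a|\ge\frac12\|Z\|_1-\|Z\|_2/n$ for all $a$. Finally, $v^\T\hat g=v^\T g+Z-\bar F\,v^\T\bar Y$, and $\E|\bar F\bar Y|\le C\sigma/n$ by \eqref{eq:change} and \eqref{eq:norms}.
\end{proof}

\subsection{Second order stationarity}

\begin{definition}
A point $\theta$ is an $(\eps_g,\eps_h)$ approximate second-order stationary point if $|g(\theta)|\le\eps_g$ and $\lambda_{\min}(H(\theta))\ge-\eps_h$. It is an $\eps$-variance point if $\sigma^2(\theta)<\eps$.
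\end{definition}

As in \cite{dan,li}, the algorithm runs for $N$ periods of $T$ steps, with
\[
\alpha_k=\beta\quad\text{if }T\mid k,\qquad \alpha_k=\alpha:=\beta/\sqrt T\quad\text{otherwise}.
\]
It returns $\theta_{JT}$, where $J$ is an independent uniform index in $\{0,\dots,N-1\}$. Over one period the stepsizes sum to some $\tau\le2\beta\sqrt T$, and their squares sum to at most $2\beta^2$. Define
\[
G_j=\sum_{jT\le k<(j+1)T}\alpha_k\,\E\bigl[|g_k|^2\,\big|\,\Fc_{jT}\bigr].
\]
Theorem \ref{thm:first} says that $G_j$ is small on average. The next lemma says that it is not small when the period starts at a saddle.

\begin{lemma}\label{lem:escape}
Let $\beta\le1/L$. Let $\lambda_0,m,D>0$ and $p:=\beta\lambda_0m$ satisfy
\begin{equation}\label{eq:cond}
\max\{\tau b^2,L\beta^2V\}\le D,\qquad
b+\frac{9\rho D}{\lambda_0}\le\frac p2,\qquad
(1+\alpha\lambda_0)^{2T-2}>1+\frac{12\lambda_0D}{p^2}.
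\end{equation}
Suppose that $H(\theta_{jT})v=-\lambda v$ with $|v|=1$ and $\lambda\ge\lambda_0$, and that $\E[|v^\T\hat g_{jT}-a|\mid\Fc_{jT}]\ge m$ for all $a\in\R$. Then $G_j>D$.
\end{lemma}

\begin{proof}
Condition on $\Fc_{jT}$, relabel so that $j=0$, and suppose that $G_0\le D$. Let $t_k=\sum_{i<k}\alpha_i$. Split each $\hat g_i$ into $g_i$, its conditional bias and a martingale difference. By Cauchy--Schwarz, orthogonality and $\lambda\le L$, for $k\le T$,
\begin{equation}\label{eq:local}
\E|\theta_k-\theta_0|^2\le3\bigl(t_kG_0+t_k^2b^2+2\beta^2V\bigr)\le6D(t_k+1/\lambda).
\end{equation}
Let $z_k=v^\T g_0-\lambda v^\T(\theta_k-\theta_0)$ be the linearization of $v^\T g_k$. Taylor's formula gives $|v^\T g_k-z_k|\le\frac\rho2|\theta_k-\theta_0|^2$, so
\begin{equation}\label{eq:ek}
b+\E|v^\T g_k-z_k|\le e_k:=b+3\rho D(t_k+1/\lambda).
\end{equation}
Now $z_{k+1}=z_k+\alpha_k\lambda\,v^\T\hat g_k$. Since $z_0$ is deterministic, $\E|z_1|\ge\beta\lambda m\ge p$. For $1\le k<T$, Jensen's inequality gives
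\[
\E|z_{k+1}|\ge\E\bigl|\E[z_{k+1}|\Fc_k]\bigr|\ge(1+\alpha\lambda)\E|z_k|-\alpha\lambda e_k .
\]
As $e_{k+1}=e_k+3\rho D\alpha$, this says exactly that
\[
w_{k+1}\ge(1+\alpha\lambda)w_k,\qquad\text{where }w_k:=\E|z_k|-e_k-3\rho D/\lambda .
\]
Since $t_1=\beta\le1/\lambda$, we have $w_1\ge p-b-9\rho D/\lambda\ge p/2$. By \eqref{eq:ek}, $\E|g_k|\ge w_k\ge\frac p2(1+\alpha\lambda_0)^{k-1}$. Using $\alpha\lambda_0\le1$, we obtain the contradiction
\[
G_0\ge\frac{\alpha p^2}{4}\sum_{k=1}^{T-1}(1+\alpha\lambda_0)^{2k-2}
\ge\frac{p^2}{12\lambda_0}\Bigl((1+\alpha\lambda_0)^{2T-2}-1\Bigr)>D .\qedhere
\]
\end{proof}

Choose $n$ and $\beta$ of the orders given in either column of Table \ref{tab}, subject to
\begin{equation}\label{eq:par1}
\beta\le1/L,\qquad 4L\beta V\le\delta\eps^2,\qquad \chi_0\le1/n .
\end{equation}
The first two conditions hold when the constant in $\beta$ is small. The third holds after a burn-in $n_0=O(\log n)$. With $\ell=\log\frac1{\delta\eps}+O(1)$, set
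\begin{equation}\label{eq:par2}
T=\bigl\lceil\beta^{-2}\eps^{-1/2}\ell^2\bigr\rceil,\qquad
N=\max\Bigl\{1,\Bigl\lceil\frac{2\Delta}{L\beta^2V}\Bigr\rceil\Bigr\}.
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Parameter & Choice I (as in \cite{li}) & Choice II\\ \hline
$n$ & $\eps^{-1}$ & $\delta^{-2}\eps^{-2}$\\
$\beta$ & $\delta\eps$ & $1$\\
$b$ & $O(\delta^{3/2}\eps^{23/8})$, prescribed & $O(\delta^2\eps^2)$, by Theorem \ref{thm:error}\\ \hline
$T$ & $\delta^{-2}\eps^{-5/2}\ell^2$ & $\eps^{-1/2}\ell^2$\\
$N$ & $O(\delta^{-2}\eps^{-3})$ & $O(\delta^{-2}\eps^{-2})$\\
$D$ & $\delta\eps^3$ & $\delta\eps^2$\\
$p$ & $\delta\eps^2$ & $\delta\eps^{3/2}$\\ \hline
\end{tabular}
\caption{Orders of the parameters. The last four rows follow from the first two. The values of $D$ and $p$ are set in the proof of Theorem \ref{thm:main}.}
\label{tab}
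\end{table}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a5} hold, let $\delta\in(0,1)$, and let $\eps>0$ be smaller than a constant independent of $\delta$. Choose the parameters by \eqref{eq:par1}, \eqref{eq:par2} and Table \ref{tab}. With probability at least $1-\delta$, the point returned by MCMC-SGD is an $(\eps,\eps^{1/4})$ approximate second-order stationary point or an $\eps^{1/2}$-variance point. For the two choices, the number of steps $NT$ is
\[
\text{\rm(I)}\quad O\Bigl(\delta^{-4}\eps^{-11/2}\log^2\frac1{\delta\eps}\Bigr),\qquad\qquad
\text{\rm(II)}\quad O\Bigl(\delta^{-2}\eps^{-5/2}\log^2\frac1{\delta\eps}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $D=4L\beta^2V/\delta$, so that $D\le\beta\eps^2$. Let $\lambda_0=\eps^{1/4}$ and $m=c\eps^{1/4}/\sqrt n$, with $c$ from Lemma \ref{lem:cnc}. We have $\tau=O(\eps^{-1/4}\ell)$. Both columns of Table \ref{tab} give, as $\eps\to0$ and uniformly in $\delta$,
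\begin{equation}\label{eq:check}
\tau b^2=o(\delta D),\qquad b+D/\lambda_0=o(p),\qquad \lambda_0D/p^2=O(\delta^{-1}\eps^{-3/4}).
\end{equation}
Moreover $\alpha\lambda_0T\ge\ell$, $\alpha\lambda_0\to0$ and $T\to\infty$. So for small $\eps$ we have $(1+\alpha\lambda_0)^{2T-2}\ge e^{1.9\ell}\asymp(\delta\eps)^{-1.9}$. Hence \eqref{eq:cond} holds, and also $\tau b^2\le L\beta^2V$.

By \eqref{eq:first},
\[
\E G_J\le2\Delta/N+2L\beta^2V+\tau b^2\le4L\beta^2V=\delta D .
\]
Markov's inequality gives $G_J\le D$ with probability at least $1-\delta$. On this event $\beta|g(\theta_{JT})|^2\le G_J\le\beta\eps^2$, so $|g(\theta_{JT})|\le\eps$. Suppose that $\theta_{JT}$ also had $\lambda_{\min}(H)<-\eps^{1/4}$ and $\sigma^2\ge\eps^{1/2}$. Then $|g|^2\le\eps^2\le\eta\sigma^2/2$ at this point, and Lemmas \ref{lem:cnc} and \ref{lem:escape} would give $G_J>D$. This proves the first assertion. The step counts are read from Table \ref{tab}.
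\end{proof}

\paragraph{Comparison with the original parameters.}
Up to rounding, Choice I includes the exact values in \cite[Table 1]{li}. These are $n=\eta\gamma/(64\eps)$ and $\beta=\delta\eps^2/(192\,l_g\rho LV)$, with $\alpha$, $T$ and $K=NT$ as above, and
\[
b=\eps\,(96\,l_g\rho\,T^{3/2})^{-1/2}=O(\delta^{3/2}\eps^{23/8}).
\]
Our condition $4L\beta V\le\delta\eps^2$ becomes $48\,l_g\rho\ge1$, which the proof of \cite[Lemma 8]{li} also requires. Small $\eps$ and $\chi_0\le1/n$ are required by \cite[Lemma 7]{li}. Finally, the value of $V$ used there is at least $1024B^2\sigma^2/(\gamma n)$, and so it satisfies \eqref{eq:bV}. Indeed, \eqref{eq:cov} gives $\|\bar u\|_2^2\le2\|u\|_2^2/(\gamma n)$ for centered $u$. Hence $\|\hat g-g\|_2^2\le32B^2\sigma^2/(\gamma n)$, and passing to the actual law by \eqref{eq:change} adds $O(\sigma^2/n^2)$.

\section{Conclusions}

Second-order convergence of MCMC-SGD follows from the first-order bound and one observation: near a saddle, the mean absolute value of the unstable coordinate grows geometrically, whatever centered noise is added to it. The Markov chain enters only through the covariance inequality \eqref{eq:cov}. With larger batches the argument needs no condition on the bias, and it lowers the total number of samples from $O(\delta^{-4}\eps^{-13/2}\ell^2)$ to $O(\delta^{-4}\eps^{-9/2}\ell^2)$. The proof of Theorem \ref{thm:main} uses only six moments of $f_\theta$. It would be interesting to extend it to clipped estimators under the much heavier tails found in \cite{gn}.

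\appendix
\section{Two points in the original formulation}

Nothing in this appendix is used in the proof of Theorem \ref{thm:main}.

\subsection{The bias level in Choice I cannot be omitted}\label{app:bias}

The bias bound in \cite[Theorem 1]{li} tends to zero as $n_0\to\infty$. It overlooks $\E_\pi[\bar F\bar Y]$: even independent samples from $\pi_\theta$ give $\E\hat g=(1-1/n)g$. This is why Theorem \ref{thm:first} keeps the term $b^2$. We show that \cite[Theorem 3]{li} fails if the bias row of its table is not imposed, however long the burn-in.

Take $d=1$, $x\in\R/2\pi\mathbb Z$, $f_\theta(x)=\cos x$ and $e^{\phi_\theta(x)}=1+\frac12\cos(x-\theta)$. Then $\Lc=\frac14\cos\theta$. The functions $F$ and $Y$ are linearly independent, since $Fe^{\phi_\theta}$ has a second harmonic and $Ye^{\phi_\theta}$ does not. Let $Y^\perp=Y-gF/\sigma^2$ and
\[
P_\theta(x,dy)=\Bigl(1+a\cos\theta\,\frac{F(x)Y^\perp(y)}{\sigma^2\|Y^\perp\|_2^2}\Bigr)\pi_\theta(dy).
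\]
Start each chain from $\pi_\theta$, and take $\theta_0=0$. By continuity and periodicity, for a small constant $a>0$ this is a Markov kernel and Assumptions \ref{a1}--\ref{a5} hold with $\gamma=1/2$. Both readings of Assumption \ref{a5}(2) hold for every small $\eta$, and $\sigma^2$ is bounded below. Fix $\eta$ so small that $n=\eta\gamma/(64\eps)$ satisfies $a/n\ge10\eps$.

Since $P_\theta F=0$ and $P_\theta Y=a\cos\theta\,F/\sigma^2$, formula \eqref{eq:est} gives
\[
\E\hat g=\Bigl(1-\frac1n\Bigr)\Bigl(g-\frac an\cos\theta\Bigr)=\tilde\Lc'(\theta),\qquad
\tilde\Lc:=\Bigl(1-\frac1n\Bigr)\Bigl(\frac14\cos\theta-\frac an\sin\theta\Bigr).
\]
So the algorithm is unbiased SGD for $\tilde\Lc$. Inequality \eqref{eq:first} for $\tilde\Lc$ gives $\E|\tilde\Lc'(\theta_{JT})|^2=O(\beta V)=O(\delta\eps^2)$. For small $\eps$, however, $|g|\le\eps$ forces $|\cos\theta|\ge1/2$ and hence $|\tilde\Lc'|\ge2\eps$. There are no $\eps^{1/2}$-variance points, so the algorithm succeeds with probability only $O(\delta)$.

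\subsection{The uncentered form of Assumption \ref{a5}(2)}\label{app:unc}

Put $y=v^\T Y$, and assume $\|f_\theta y\|_2^2\ge\eta\sigma^2$ in place of Assumption \ref{a5}(2). We show that Theorem \ref{thm:main}(I) still holds. The substitute for Lemma \ref{lem:cnc} is
\begin{equation}\label{eq:weak}
\E|v^\T\hat g-a|\ge c\sigma/n\qquad\text{for all }a\in\R,\text{ if }n\ge C\text{ and }\chi_0\le1/n .
\end{equation}
Granting this, take $m=c\eps^{1/4}/n$ in the proof of Theorem \ref{thm:main}, so that $p\asymp\delta\eps^{5/2}$. The first two relations in \eqref{eq:check} remain true. The third becomes $\lambda_0D/p^2=O(\delta^{-1}\eps^{-7/4})=o((\delta\eps)^{-1.9})$, which is all that proof needs.

To prove \eqref{eq:weak}, scale so that $\sigma=1$. Every fixed moment of $F$ and $y$ is then bounded by a constant. Also $\eta\le\|f_\theta\|_4^2\|y\|_4^2\le C\|y\|_2$, so $\|y\|_2\ge c$. Let $q=\lfloor n/3\rfloor$. Let $A_1,A_1'$ be the sums of $F,y$ over the first $q$ samples, and $A_2,A_2'$ their sums over the last $q$. Put $Q=A_1A_2'+A_1'A_2$. We work under the stationary law.

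If the two blocks were independent, Lemma \ref{lem:mom} would give
\[
\|Q\|_2^2=2\|A_1\|_2^2\|A_1'\|_2^2+2(\E_\pi A_1A_1')^2\ge cn^2,\qquad \|Q\|_4^4\le Cn^4 .
\]
Expand $Q^2$ and $Q^4$ into products of one function of each block. By \eqref{eq:cov}, dependence changes these two moments by $O(n^8r^{n/3})=o(1)$. So $\|Q\|_1\ge cn$, as in \eqref{eq:holder}.

We isolate $Q$ by a projection in the manner of Hoeffding \cite{hoe}. Let $E_1$ and $E_2$ be conditional expectation given $(X_i)_{q<i\le n}$ and $(X_i)_{1\le i\le n-q}$ respectively. They commute by the Markov property. Hence $R=(I-E_1)(I-E_2)$ annihilates every function that does not involve both blocks. This applies to each term of
\[
n^2(v^\T\hat g-a)=n\sum_iF(X_i)y(X_i)-\sum_{i,j}F(X_i)y(X_j)-n^2a
\]
except the terms that make up $-Q$. By \eqref{eq:cov}, the $L^2$ norms of $E_1A_1$, $E_1A_1'$, $E_2A_2$ and $E_2A_2'$ are at most $C$, so $\|E_1Q\|_1+\|E_2Q\|_1\le C\sqrt n$. Since $R$ has norm at most $4$ on $L^1$,
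\[
4n^2\|v^\T\hat g-a\|_1\ge\|RQ\|_1\ge\|Q\|_1-\|E_1Q\|_1-2\|E_2Q\|_1\ge cn-C\sqrt n .
\]
Finally, apply \eqref{eq:change} to $|v^\T\hat g-a|-|v^\T g-a|$. Passing to the actual law then costs at most $\chi_0\|\hat g-g\|_2=O(n^{-3/2})$, and \eqref{eq:weak} follows.

\end{document}
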